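# A Computational Threshold for Sparse Linear Bandits with Many Arms and an Informative Optimal Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Hwang and Oh (2025) showed that a compatibility condition on the optimal arm gives poly-logarithmic regret in sparse linear contextual bandits. Their bound can grow quadratically with the number of arms $K$. We ask when this dependence can be removed, and find that the obstacle is computational. Let $s$ be the sparsity. If the optimal arm satisfies the compatibility condition on every set of at most $s$ coordinates, then poly-logarithmic regret with no dependence on $K$ is attainable. It is attainable in polynomial time if the sparse eigenvalue of the optimal arm is bounded below at order about $s^2$. Under the randomized Exponential Time Hypothesis, this order is sharp up to logarithmic factors. At order $s^2/\mathrm{polylog}(s)$, every polynomial-time algorithm has regret $\Omega(\min\{K,T\})$, even with noiseless rewards and a constant gap. Compatibility on all sets of any fixed polynomial size in $s$ does not avoid this lower bound.

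## 1 Introduction

In a sparse linear contextual bandit, an agent repeatedly chooses one of $K$ feature vectors in $\mathbb R^d$. Its mean reward is the inner product of that vector with an unknown $s$-sparse parameter. The aim is regret over $T$ rounds that is poly-logarithmic in $d$ and $T$, which requires the chosen features to form a good design for sparse regression.

Most analyses assume that a known policy, such as the uniform or the greedy one, produces such a design. Lee, Hwang and Oh (2025) assume this only of the *optimal* policy. A good design then exists, but the agent does not know which arms produce it. Their algorithm starts with uniform sampling, which hits the optimal arm once in $K$ rounds on average. Their regret bound accordingly contains the square of a *compatibility constant ratio* $\rho$, which can be as large as $K$. With many arms, this term can exceed the horizon.

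**Question**: *If the optimal arm is informative, can the agent collect informative data without searching through the arms?*

The answer depends on how informative the optimal arm is and on how much the agent can compute. Our contributions are the following.

- We give an algorithm, OD-Elim, whose regret bound does not involve $K$ or $\rho$ (Theorem 1). If the $m$-sparse eigenvalue of the optimal arm is at least $\kappa$, with $\kappa m\gtrsim s$, it runs in time $d^{O(1+s^2/(\kappa m))}\mathrm{poly}(K,T)$. This is polynomial when $\kappa m\gtrsim s^2$.
- We prove that when $\kappa m=s^2/\mathrm{polylog}(s)$, polynomial-time algorithms incur regret $\Omega(\min\{K,T\})$, unless the randomized Exponential Time Hypothesis fails (Theorem 2).
- The same instances satisfy the compatibility condition on all sets of size at most $s^A$, for any fixed $A$. Compatibility and sparse eigenvalue conditions therefore have different consequences for efficient exploration.

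### 1.1 Related Literature

**Table 1.** Dependence of the worst-case regret on $K$, for $K\le\min\{T,\sqrt d\}$. The constants in the conditions are at least $1/\mathrm{polylog}(s)$. Entries marked † assume the randomized Exponential Time Hypothesis.

| Condition on the optimal arm | Unrestricted time | Polynomial time |
|---|---|---|
| Compatibility on the true support (Lee et al., 2025) | $\Omega(K)$ | $\Omega(K)$ and $O(K^2)$ |
| Compatibility on all sets of size at most $s^A$ | none | $\Omega(K)$ † |
| Sparse eigenvalue of order $s^2/\mathrm{polylog}(s)$ | none | $\Omega(K)$ † |
| Sparse eigenvalue of order $s^2\,\mathrm{polylog}(s)$ | none | none |

**Sparse bandits.** Oh et al. (2021), Li et al. (2021) and Chakraborty et al. (2023) impose diversity conditions on all arms. Li et al. also assume a sparse eigenvalue bound for the optimal arm. We use a bound of that kind without their anti-concentration condition. For a fixed arm set spanning $\mathbb R^d$, Hao et al. (2020) and Jang et al. (2022) compute an exploration distribution by convex optimization. In our setting the context distribution is unknown, and every policy may have a singular Gram matrix. Golowich et al. (2024) separate exploration from regression in reinforcement learning under cryptographic assumptions.

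**Design and estimation.** Our estimator is the regular $\ell_1$ recovery of Juditsky and Nemirovski (2011), applied to signed sums of coordinates. They observed that restricted isometry of order about $s^2$ implies their verifiable condition. Trading time for order by enumerating small sets follows Koiran and Zouzias (2014). Allen-Zhu et al. (2021) use regret minimization for experimental design in low dimension.

**Hardness.** Certifying restricted isometry is hard in the worst case, both exactly and with constant gaps (Bandeira et al., 2013; Natarajan and Wu, 2014; Weed, 2018). Wang et al. (2016) and Ding et al. (2021) give average-case evidence for a quadratic barrier. Bhattiprolu (2026) studies the related problem of approximating the $\ell_1\to\ell_2$ distortion of a subspace. We need a nearly quadratic gap together with bounded features, and we prove it directly. The construction adapts the constraint system of Dinur and Manurangsi (2018), with a different soundness proof that handles signed combinations of many labels.

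## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The compatibility constant of a positive semidefinite matrix $G$ is
$$\phi^2(G,S)=\inf\left\{\frac{|S|\,v^\top Gv}{\|v_S\|_1^2}:\ \|v_{S^c}\|_1\le3\|v_S\|_1\ne0\right\}.$$

**Problem Setting.** In round $t$, a tuple $(x_{t,1},\dots,x_{t,K})$ is drawn from a fixed unknown distribution, independently of the past. The agent chooses $a_t\in[K]$ and observes $y_t=x_{t,a_t}^\top\beta^*+\eta_t$. Given the past, the current contexts and $a_t$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian. The support $S_0$ of $\beta^*$ has size at most $s\le d$.

Let $a_t^*$ maximize $x_{t,k}^\top\beta^*$, with a fixed rule for ties. Define
$$x_t^*=x_{t,a_t^*},\qquad \Sigma^*=\mathbb E[x_t^*x_t^{*\top}],\qquad R(T)=\sum_{t=1}^T(x_t^*-x_{t,a_t})^\top\beta^*.$$
The gap in round $t$ is $\Delta_t=\min_{k\ne a_t^*}(x_t^*-x_{t,k})^\top\beta^*$.

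### 2.1 Assumptions

The following assumptions are those of Lee et al. (2025), with the features rescaled and the vacuous case $\alpha=0$ allowed.

**Assumption 1 (Boundedness).** $\|x_{t,k}\|_\infty\le1$ and $\|\beta^*\|_1\le b$.

**Assumption 2 (Margin).** For some $\alpha\ge0$ and $\Delta_*>0$, we have $\mathbb P(\Delta_t\le h)\le(h/\Delta_*)^\alpha$ for all $h>0$.

**Assumption 3 (Compatibility on the optimal arm).** $\phi^2(\Sigma^*,S_0)\ge\phi_*^2>0$.

We consider two conditions that do not refer to the unknown support.

**Definition 1.** A matrix $G$ satisfies $\mathrm{CC}(m,\kappa)$ if $\phi^2(G,S)\ge\kappa$ whenever $1\le|S|\le m$. It satisfies $\mathrm{SE}(m,\kappa)$ if $v^\top Gv\ge\kappa\|v\|_2^2$ whenever $\|v\|_0\le m$. We allow $m>d$.

**Discussion of assumptions.** Assumption 3 alone cannot give regret independent of $K$, because it includes the ordinary multi-armed bandit. Take the arms $e_1,\dots,e_K$ and $\beta^*=e_k$, so that $\phi_*=1$. Any algorithm needs $\Omega(K)$ rounds to find $k$ in the worst case. Here the optimal arm is informative only about its own coordinate, and Definition 1 excludes this.

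By Lemma 1 in Appendix A, if $\Sigma^*$ satisfies $\mathrm{SE}(m,\kappa)$ with $\kappa(m-1)\ge32s$, then it satisfies $\mathrm{CC}(s,\kappa/2)$, and hence Assumption 3. Neither condition controls the ratio $\rho=\phi_*^2/\phi^2(\Sigma,S_0)$, where $\Sigma$ is the Gram matrix of a uniformly random arm. For example, if all suboptimal arms are zero, then $\Sigma=\Sigma^*/K$.

## 3 Online Design with Elimination

### 3.1 Algorithm: OD-Elim

The algorithm maintains a distribution over directions that it has measured poorly. Among the arms that may still be optimal, it pulls the one that best measures these directions.

An integer $r\in[s]$ controls the running time. Set
$$\gamma=\frac1{4\lceil s/r\rceil},\qquad \Lambda=\log(2dT^2),\qquad N=\left\lceil\frac{2^{14}s^2\Lambda}{\kappa}\right\rceil,\qquad \epsilon_\ell=2^{1-\ell}\sigma .$$
Let $\mathcal U$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $r$ nonzero entries, so that $|\mathcal U|\le(2d)^r$. For a probability vector $w=(w^+,w^-)\in\mathbb R^{2d}$, put $v(w)=w^+-w^-$.

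Let $\Pi_u$ be the relative-entropy projection onto the probability vectors with $u^\top v(w)=\gamma$. It multiplies its argument entrywise by $\exp(\lambda(u,-u))$ and normalizes, where $e^\lambda$ solves a quadratic equation.

> **Algorithm 1: OD-Elim.** For $\ell=0,1,\dots$, run an epoch of $n_\ell=4^\ell N$ rounds, stopping at time $T$.
>
> 1. Let $\pi$ be uniform on $\mathcal U$, and let $w_u=\Pi_u(\mathbf 1)$ for every $u\in\mathcal U$.
> 2. In each round $t$ of the epoch:
>    - If $\ell=0$, let $\mathcal A_t=[K]$. Otherwise let $\mathcal A_t=\{k: x_{t,k}^\top\hat\beta_{\ell-1}\ge\max_jx_{t,j}^\top\hat\beta_{\ell-1}-2\epsilon_{\ell-1}\}$.
>    - Pull an arm in $\mathcal A_t$ whose feature maximizes $Q_t(x)=\sum_u\pi_u\,(x^\top v(w_u))^2$.
>    - With $x=x_{t,a_t}$ and $z_{t,u}=x^\top v(w_u)$, update $\pi_u\propto\pi_ue^{-z_{t,u}^2}$ and $w_u\leftarrow\Pi_u\big(w_u\circ\exp(-\tfrac12z_{t,u}(x,-x))\big)$.
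> 3. Let $X$ and $y$ contain the chosen features and the rewards of this epoch. Compute
> $$h_u=\arg\min\{\|h\|_2:\|X^\top h-u\|_\infty\le\gamma\}\quad(u\in\mathcal U),$$
> $$\hat\beta_\ell\in\arg\min\{\|\beta\|_1:|h_u^\top(y-X\beta)|\le2\sigma\sqrt{r\Lambda}\,\|h_u\|_2\ \text{ for all }u\in\mathcal U\}.$$
> If a program is infeasible, set $\hat\beta_\ell=0$.

Step 3 consists of convex quadratic programs and one linear program. Ignoring numerical rounding, the running time is polynomial in $(2d)^r$, $K$ and $T$.

### 3.2 Regret Bound of OD-Elim

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

*(a) $r=s$ and $\Sigma^*$ satisfies $\mathrm{CC}(s,\kappa)$;*

*(b) $\Sigma^*$ satisfies $\mathrm{SE}(m,\kappa)$ and $\kappa r(m-1)\ge128s^2$.*

*Then OD-Elim has $\mathbb ER(T)\le2b(N+2)+I_T$, where*
$$I_T\le C_\alpha\cdot\begin{cases}\Delta_*^{-\alpha}(\sigma^2N)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}&0\le\alpha<1,\\ \Delta_*^{-1}\sigma^2N\log T&\alpha=1,\\ \Delta_*^{-1}\sigma^2N&\alpha>1,\end{cases}$$
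*and $C_\alpha$ depends only on $\alpha$.*

**Discussion of Theorem 1.** Take $\alpha=1$ and treat $b,\sigma,\Delta_*$ as constants. The bound is then $O(s^2\kappa^{-1}\log(dT)\log T)$. Up to iterated logarithms, the corresponding bound of Lee et al. (2025) is
$$O\big(\rho^2s^4\phi_*^{-8}\log(dT)+s^2\phi_*^{-4}\log(dT)\log T\big).$$
Our hypothesis is stronger than theirs, and Section 2.1 shows that some strengthening is unavoidable. It still concerns only the optimal arm. The algorithm uses $s$, $\kappa$ and $\sigma$, but not the margin parameters. When $\kappa(m-1)\ge128s^2$, the choice $r=1$ gives polynomial time.

### 3.3 Lower Bound for Polynomial-Time Algorithms

The randomized Exponential Time Hypothesis (rETH) implies that no bounded-error randomized algorithm decides 3SAT with $\nu$ clauses in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).

**Theorem 2.** *Assume rETH. There is an absolute constant $C$ with the following property. Fix an integer $A\ge2$ and polynomial-time computable functions $K=K(d)$ and $T=T(d)$ with $4\le K\le\sqrt d$ and $T\le d^{O(1)}$. For every randomized algorithm running in time $d^{O(1)}$, there is a sequence of instances, with $s\to\infty$ and $s\le\log d$, on which*
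$$\mathbb ER(T)\ge\min\{K,T\}/64 .$$
*In these instances:*

1. *the rewards are noiseless, $\Delta_t\ge1/2$ almost surely, and Assumptions 1 and 3 hold with $b=1$ and $\phi_*^2=1/16$;*
2. *$\Sigma^*$ satisfies both $\mathrm{SE}(\lfloor s^2/\log^Cs\rfloor,\log^{-2}s)$ and $\mathrm{CC}(s^A,\log^{-2}s)$.*

*This holds even if the algorithm is given these parameters and a sampler for the contexts.*

**Discussion of Theorem 2.** Take $K=T=\lfloor\sqrt d\rfloor$. Every polynomial-time algorithm then has linear regret on some of these instances. Theorem 1(b) gives regret $O(\log^4d)$ on all of them, in time $d^{\mathrm{poly}(\log\log d)}$. Slightly superpolynomial time thus reduces the regret from linear to poly-logarithmic.

The difficulty lies in exploration. Given data from the optimal arm, the Lasso estimates $\beta^*$ efficiently, and the polynomial-time algorithm of Lee et al. has regret $O(K^2s^2\log(dT))$ on these instances. Theorem 2 shows that a polynomial dependence on $K$ is necessary for any efficient algorithm.

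### 3.4 Technical Challenges and Sketch of Proofs

For Theorem 1, the set of directions that must be measured is not convex. We cover it by the convex sets
$$\mathcal C_u=\{v:\|v\|_1\le1,\ u^\top v=\gamma\}$$
and run an online learner on their union. The chosen arm has a score $Q_t$ at least as large as that of the optimal arm, so we never need to identify the latter. Smaller $r$ gives fewer sets, but they contain less sparse vectors, of effective sparsity up to order $s^2/r$. This is the source of the threshold.

For Theorem 2, we turn a formula into a distribution of features. If the formula is satisfiable, some $s$ coordinates always sum to zero. Otherwise the Gram matrix is well conditioned on nearly $s^2$ coordinates. We place $K$ such distributions in separate blocks, and arm $k$ replaces block $k$ by well-conditioned features. When exactly one formula is satisfiable, only its arm reveals $\beta^*$. A low-regret algorithm can then be used to prune a search for a satisfying assignment.

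The main difficulty is the unsatisfiable case. The features come from a matrix with $s-1$ nonzero entries per column. To reach order nearly $s^2$, we must make any small set of columns disjointly supported by deleting only $\mathrm{polylog}(s)$ entries from each. We do this by tracking connected components under random restriction: a component can grow by a constant factor only logarithmically many times.

## 4 Conclusion

An optimal arm that is informative about every sparse support removes the statistical cost of having many arms. Under rETH, removing that cost efficiently requires a sparse eigenvalue of order $s^2$ up to logarithmic factors, and this order suffices. Our hard instances have $s\le\log d$. We have not proved the same threshold for $s=d^{\Omega(1)}$, nor that the exponent $s^2/(\kappa m)$ in the running time is optimal.

# Appendix

## A Regret Bound of OD-Elim

### A.1 Proof of Theorem 1

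Put $\delta=T^{-2}$. Call epoch $\ell$ *safe* if $\ell=0$ or $\|\hat\beta_{\ell-1}-\beta^*\|_1\le\epsilon_{\ell-1}$. By Hölder's inequality, $a_t^*\in\mathcal A_t$ throughout a safe epoch. We use three lemmas. The first is a form of the transfer principle of Oliveira (2016).

**Lemma 1.** *If $G$ satisfies $\mathrm{SE}(m,\kappa)$ with $m\ge2$ and has diagonal entries at most $1$, then $v^\top Gv\ge\kappa\|v\|_2^2-\|v\|_1^2/(m-1)$ for all $v$.*

In the next two lemmas, we condition on the history before a safe epoch $\ell$ that runs for its full length $n=n_\ell$.

**Lemma 2.** *With probability at least $1-\delta$, every $h_u$ exists and satisfies $\|h_u\|_2\le H:=\sqrt{32r/(\kappa n)}$.*

**Lemma 3.** *With probability at least $1-2\delta$, we have $\|\hat\beta_\ell-\beta^*\|_1\le\epsilon_\ell$.*

*Proof of Theorem 1.* Each round costs at most $2b$, so epoch $0$ costs at most $2bN$. By Lemma 3, the probability that some epoch is unsafe is at most $2T\delta$. Unsafe epochs therefore contribute at most $4b$ in expectation.

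In a safe epoch $\ell\ge1$, every arm in $\mathcal A_t$ has regret at most $g_\ell=4\epsilon_{\ell-1}=16\sigma2^{-\ell}$. Positive regret then requires $\Delta_t\le g_\ell$. Since $n_\ell=256\sigma^2N/g_\ell^2$, Assumption 2 bounds the expected regret of the epoch by
$$256\,\sigma^2N\,g_\ell^{-1}\min\{1,(g_\ell/\Delta_*)^\alpha\}.$$
Epoch $\ell$ starts only if $n_{\ell-1}<T$, which gives $g_\ell>8\sigma\sqrt{N/T}$.

For $\alpha<1$, we sum the increasing geometric series $g_\ell^{\alpha-1}\Delta_*^{-\alpha}$ up to this limit. For $\alpha=1$, there are $O(\log T)$ terms, each at most $256\sigma^2N/\Delta_*$. For $\alpha>1$, the terms decrease geometrically on both sides of $g_\ell=\Delta_*$. These are the three stated bounds. ∎

### A.2 Proofs of Technical Lemmas

*Proof of Lemma 1.* For $v\neq0$, let $Z_1,\dots,Z_m$ be independent, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Each has mean $v$, and their sum $Z$ is $m$-sparse. Hence
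$$0\le\mathbb E\,Z^\top(G-\kappa I)Z\le m(m-1)\,v^\top(G-\kappa I)v+m\|v\|_1^2.\qquad∎$$

*Proof of Lemma 2.* Let $\mu=\kappa\gamma^2/(2r)$. Since $\gamma\ge r/(8s)$,
$$\mu\ge\frac{\kappa r}{128s^2},\qquad n\mu\ge128r\Lambda.\tag{1}$$

*Step 1: the optimal arm measures every $v\in\mathcal C_u$.* In case (a), $\gamma=1/4$. With $S=\operatorname{supp}(u)$, we have $\|v_S\|_1\ge1/4$ and $\|v_{S^c}\|_1\le3/4$. So $v^\top\Sigma^*v\ge\kappa\gamma^2/s\ge\mu$. In case (b), $\|v\|_2^2\ge\gamma^2/r$, and Lemma 1 and (1) give $v^\top\Sigma^*v\ge2\mu-1/(m-1)\ge\mu$.

*Step 2: the scores are large.* The function $Q_t$ is fixed before round $t$ and takes values in $[0,1]$. By Step 1, $Q_t(x_t^*)$ has conditional mean at least $\mu$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\mathbb E\exp(-\sum_tQ_t(x_t^*))\le e^{-n\mu/2}$. By Markov's inequality and $a_t^*\in\mathcal A_t$, with probability at least $1-\delta$,
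$$\sum_tQ_t(x_{t,a_t})\ge\sum_tQ_t(x_t^*)\ge\frac{n\mu}2-\log\frac1\delta.\tag{2}$$

*Step 3: large scores force a good design.* Fix $u$ and $v\in\mathcal C_u$, and write $v=v(w)$ for a probability vector $w$. In round $t$, the total unnormalized weight of $\pi$ is multiplied by at most $1-Q_t(x_{t,a_t})/2$. Comparing it with the weight of $u$ gives
$$\sum_tQ_t(x_{t,a_t})\le2\sum_tz_{t,u}^2+2r\log(2d).\tag{3}$$

The update of $w_u$ is entropic mirror descent with step $1/4$ on the convex loss $(x_{t,a_t}^\top v(\cdot))^2$. Its gradient $\nabla_t$ satisfies $\|\nabla_t\|_\infty^2\le4z_{t,u}^2$. Let $\mathrm{KL}_t$ be the relative entropy of $w$ with respect to the iterate in round $t$. Convexity, Hoeffding's lemma and the Pythagorean inequality for $\Pi_u$ give
$$z_{t,u}^2-(x_{t,a_t}^\top v)^2\le4(\mathrm{KL}_t-\mathrm{KL}_{t+1})+\tfrac18\|\nabla_t\|_\infty^2 .$$
The initial relative entropy is at most $\log(2d)$. Summing gives $\sum_tz_{t,u}^2\le2\|Xv\|_2^2+8\log(2d)$. Combining this with (1)–(3),
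$$4\|Xv\|_2^2\ge n\mu/2-18r\Lambda\ge n\mu/4.$$
On the event (2), this holds for all $u$ and all $v\in\mathcal C_u$ simultaneously.

*Step 4: duality.* Let $v\in\mathbb R^d$ be arbitrary. If $u^\top v>\gamma\|v\|_1$, then $\gamma v/(u^\top v)\in\mathcal C_u$. Step 3 then gives $u^\top v\le4\gamma\|Xv\|_2/\sqrt{n\mu}=H\|Xv\|_2$. In all cases,
$$u^\top v\le\gamma\|v\|_1+H\|Xv\|_2 .$$
The right side is the support function of the compact convex set $\{z+X^\top h:\|z\|_\infty\le\gamma,\ \|h\|_2\le H\}$. This set therefore contains $u$. ∎

*Proof of Lemma 3.* The actions of an epoch do not depend on its rewards, and later contexts are independent of earlier noise. So, given all contexts of the epoch, the vectors $h_u$ are fixed and the noise remains conditionally sub-Gaussian. The probability that $\beta^*$ violates a constraint of the linear program is at most $2(2d)^re^{-2r\Lambda}\le\delta$.

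Suppose that $\beta^*$ is feasible and that the event of Lemma 2 holds. Put $v=\hat\beta_\ell-\beta^*$ and $\tau=2\sigma\sqrt{r\Lambda}H$. For every $u\in\mathcal U$,
$$u^\top v\le\gamma\|v\|_1+|h_u^\top Xv|\le\gamma\|v\|_1+2\tau.$$
Minimality of $\|\hat\beta_\ell\|_1$ gives $\|v\|_1\le2\|v_{S_0}\|_1$. Cover $S_0$ by $q=\lceil s/r\rceil$ sets of size $r$, and on each choose $u$ to match the signs of $v$. Then
$$\|v\|_1\le2q(\gamma\|v\|_1+2\tau)=\tfrac12\|v\|_1+4q\tau.$$
Hence $\|v\|_1\le16s\tau/r=32\sigma s\sqrt{32\Lambda/(\kappa n)}\le\sqrt2\,\sigma2^{-\ell}\le\epsilon_\ell$. ∎

## B Lower Bound for Polynomial-Time Algorithms

Symbols introduced in this appendix are local to it.

We use the quasi-linear PCP theorem (Dinur, 2007), as stated in Theorem 6 of Dinur and Manurangsi (2018). It maps a 3CNF formula with $\nu$ clauses, in polynomial time, to one with $\nu\,\mathrm{polylog}(\nu)$ clauses in which each variable occurs a bounded number of times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the output clauses.

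Taking disjoint copies and adding unused variables gives the following form, with absolute constants $\zeta,B_0,\varepsilon>0$. For large $\nu$, every input with at most $\nu$ clauses yields a formula with exactly $n=\lceil\nu\log^\zeta\nu\rceil$ variables and at most $n$ clauses. Each variable occurs in at most $B_0$ clauses. In the unsatisfiable case, every assignment violates at least $\varepsilon n$ clauses.

Throughout, $\nu$ is sufficiently large in terms of $A$. Set
$$s=\lfloor n^{1/(2A+4)}\rfloor,\quad D=s-1,\quad M=s^A,\quad w=4Ms,\quad L=\lceil2\log_2n\rceil,$$
$$p=\log^{-\zeta-2}n,\quad c=2\lceil p^{-4}\rceil,\quad m=\left\lfloor\frac{D^2}{64c^2}\right\rfloor,\quad d_0=2^{\lceil n/\log^{\zeta+1/2}n\rceil}.$$
Then $ws\le4\sqrt n$, $c\le D/64$ and $d_0=2^{o(\nu)}$. Also $s^2/\log^Cs\le m\le M$ with $C=8\zeta+17$.

Call a positive semidefinite matrix $G$ *$\kappa$-regular* if it satisfies $\mathrm{SE}(m,\kappa)$ and
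$$\|v_S\|_1\le\sqrt{|S|\,v^\top Gv/\kappa}+\tfrac18\|v\|_1\quad\text{for all }v\text{ and }|S|\le M.\tag{4}$$
Every $G\succeq\kappa I$ is $\kappa$-regular. Regularity passes to principal submatrices and, by Cauchy–Schwarz, to direct sums. It implies $\mathrm{CC}(M,\kappa/4)$, because $\|v\|_1\le4\|v_S\|_1$ on the compatibility cone.

### B.1 From Formulas to Features

**Proposition 1.** *A randomized algorithm running in time $d_0^{O(1)}$ takes $K\le d_0$ formulas in 3CNF, each with at most $\nu$ clauses, and outputs samplers for centered distributions $\mathcal D_1,\dots,\mathcal D_K$ on $[-1,1]^{d_0}$. If formula $k^*$ is the only satisfiable one, then with probability $1-o(1)$:*

1. *under $\mathcal D_{k^*}$, some fixed set of $s$ coordinates sums to zero almost surely;*
2. *for every $k\ne k^*$, the Gram matrix of $\mathcal D_k$ is $\kappa_0$-regular, where $\kappa_0=1/(100\log n)$.*

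*Proof.* First apply the PCP theorem to each formula.

**Views.** Let $J\subseteq[s]$ be the following random set: draw $\theta$ uniformly from $[p,2p]$, then include each index independently with probability $\theta$. For each variable $x\in[n]$, draw independent copies $J_{x,1},\dots,J_{x,L}$ of $J$. Define the *views*
$$V_i=\{x\in[n]: i\in J_{x,1}\cup\dots\cup J_{x,L}\},\qquad i\in[s].$$
The same views are used for all $K$ formulas.

We will take a union bound over the ways in which columns of a matrix can share rows. A *pattern* on $[k]$ consists of a map $i:[k]\to[s]$ and, for each two-element set $P\subseteq[s]$, a partition of $\{a:i(a)\in P\}$.

For $I\subseteq[s]$, let $\Gamma_I$ be the graph on $[k]$ that joins two elements if they share a class for some $P\subseteq I$. Let $R_J(a)$ be the component of $a$ in $\Gamma_{J\cup\{i(a)\}}$. Call $a$ and $a'$ *linked* if
$$\mathbb P_J\big(R_J(a)\cap R_J(a')\ne\emptyset\big)\ge1/2 .$$

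**Lemma 4.** *With probability $1-o(1)$, the following hold.*

- *(V1) Every view has size at most $4Lpn$.*
- *(V2) For each formula and each set of $c/2$ views, all but at most $\varepsilon n/2$ clauses have their variables contained in one of these views.*
- *(V3) For each pattern on at most $2M$ elements and each linked pair $a,a'$, fewer than $w$ variables $x$ have $R_{J_{x,l}}(a)\cap R_{J_{x,l}}(a')=\emptyset$ for all $l\in[L]$.*

If (V1) fails, the algorithm outputs arbitrary distributions.

**The matrix.** Greedily compute colorings $\chi_i:\{0,1\}^{V_i}\to[Q]$, with $Q=(n+1)^w$, such that distinct strings at Hamming distance at most $w$ have different colors. For each formula, define a matrix $B$ as follows.

- Its columns are the triples $(g,i,z)$ with $g\in[Q]^s$, $i\in[s]$ and $z\in\{0,1\}^{V_i}$, such that $\chi_i(z)=g_i$ and $z$ satisfies every clause contained in $V_i$.
- Its rows are the triples $(g,\{i,j\},y)$ with $i\ne j$ and $y\in\{0,1\}^{V_i\cap V_j}$.
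- For each $j\ne i$, column $(g,i,z)$ has the entry $\operatorname{sign}(j-i)$ in row $(g,\{i,j\},z|_{V_i\cap V_j})$. We call this its entry *in direction $j$*. All other entries are zero.

Each column has exactly $D$ nonzero entries. Under (V1), both dimensions of $B$ are at most $s^2Q^s2^{4Lpn}\le d_0$.

If $z$ satisfies the formula, put $g_i=\chi_i(z|_{V_i})$. The $s$ columns $(g,i,z|_{V_i})$ then sum to zero, since each row they meet contains one $+1$ and one $-1$ among them. The next two lemmas treat the unsatisfiable case.

**Lemma 5.** *Suppose that the formula is unsatisfiable and that (V2) and (V3) hold. In any set of at most $2M$ columns, one can mark at most $c$ nonzero entries per column so that each row contains at most one unmarked nonzero entry of these columns.*

**Lemma 6.** *If the conclusion of Lemma 5 holds, then $G=B^\top B/D$ satisfies $\mathrm{SE}(m,1/4)$, and*
$$\|v_S\|_1\le2\sqrt{|S|\,v^\top Gv}+\tfrac1{16}\|v\|_1\quad\text{for all }v\text{ and }|S|\le M.$$

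**Bounded features.** Draw $n^4$ independent uniform sign vectors $\xi_l$, and put
$$y_l=B^\top\xi_l,\qquad \hat G=\frac1{Dn^4}\sum_ly_ly_l^\top .$$
The entries of $y_ly_l^\top/D$ lie in $[-D,D]$, and their means are the entries of $G$. By Hoeffding's inequality, a given entry of $\hat G-G$ exceeds $1/n$ in absolute value with probability at most $2e^{-n^2/(2D^2)}\le2e^{-n}$. There are at most $Kd_0^2=2^{o(n)}$ entries over all formulas.

So, with probability $1-o(1)$, we have $|v^\top(\hat G-G)v|\le\|v\|_1^2/n$ for all formulas and all $v$. Since $m\le M=o(n)$, Lemma 6 shows that $\hat G$ is $\frac15$-regular for every unsatisfiable formula.

Let $\lambda=\lceil4\sqrt{D\log n}\rceil$. Delete every coordinate in which some $y_l$ exceeds $\lambda$ in absolute value. A fixed coordinate is deleted with probability at most $n^4\cdot2e^{-\lambda^2/(2D)}\le2n^{-4}$. The $s$ coordinates given by a fixed satisfying assignment of formula $k^*$ therefore all survive with probability $1-o(1)$.

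To sample from $\mathcal D_k$, take $\pm y_l/\lambda$ on the surviving coordinates, with $l$ and the sign uniform. Pad it to dimension $d_0$ with independent uniform signs. Property 1 now holds. Property 2 follows from $D/\lambda^2\ge1/(20\log n)$ and the closure properties of regularity. ∎

### B.2 Proof of Theorem 2

Let $d=d_0^2$, so that $K\le d_0$ and $s\le\log d$. Suppose that, for all large $\nu$, a polynomial-time algorithm has $\mathbb ER(T)<\min\{K,T\}/64$ on every instance with these values of $d$ and $s$ and the properties in the theorem. We use it to decide 3SAT.

**The instance.** Given $K$ formulas, apply Proposition 1. Divide the coordinates into $d_0$ blocks of size $d_0$. In each round, draw a vector $z$ with independent blocks, where block $k\le K$ has law $\mathcal D_k$ and the other blocks consist of uniform signs. Independently, draw $f$ uniformly from $\{1/2,1\}^{d_0}$. The feature of arm $k$ is $z$ with block $k$ replaced by $f$.

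Suppose that only formula $k^*$ is satisfiable and that the conclusions of Proposition 1 hold. Let $\beta^*$ equal $1/s$ on the $s$ coordinates of block $k^*$ that sum to zero, and $0$ elsewhere. Use noiseless rewards. Arm $k^*$ has reward in $[1/2,1]$, and every other arm has reward $0$.

The matrix $\Sigma^*$ is block diagonal, because the blocks are independent and all but one are centered. Block $k^*$ equals $\mathbb E[ff^\top]\succeq I/16$, which gives Assumption 3 with $\phi_*^2=1/16$. Every block is $\kappa_0$-regular, and hence so is $\Sigma^*$. As $\kappa_0/4\ge\log^{-2}s$, the instance has all the stated properties.

Put $T_0=\min\{T,\lfloor K/4\rfloor\}\ge\min\{K,T\}/8$. Missing arm $k^*$ for $T_0$ rounds costs at least $T_0/2$, while the expected regret is below $T_0/8$. So the algorithm pulls $k^*$ within $T_0$ rounds with probability at least $3/4$.

**Discarding one formula.** Although we do not know $\beta^*$, we can run the algorithm for $T_0$ rounds on these contexts with all rewards set to zero. We stop it if it exceeds its time bound. Up to and including the first pull of $k^*$, this run has the same law as the true one. It pulls at most $K/4$ distinct arms. Allowing for failure of Proposition 1, these include $k^*$ with probability at least $2/3$.

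Repeat the construction and the run $n$ times independently. Discard a formula whose arm appears in the fewest runs; it appears in at most $n/4$ of them. If exactly one formula is satisfiable, Hoeffding's inequality shows that it is discarded with probability $e^{-\Omega(n)}$. If two or more are satisfiable, a satisfiable formula remains whichever one is discarded.

**Deciding 3SAT.** We finish with the pruning argument of Beigel et al. (1995) and Ogihara (1995). Given a formula with $\nu$ clauses, maintain a list of its restrictions, starting with the formula itself. For each variable in turn, replace every member of the list by its two restrictions. While the list has more than $K$ members, apply the discarding procedure to $K$ of them. At the end, accept if some remaining complete assignment satisfies the formula.

The procedure is called $O(\nu K)=2^{o(n)}$ times. A satisfiable formula is therefore accepted with probability $1-o(1)$, and an unsatisfiable one is never accepted. The running time is $d_0^{O(1)}=2^{o(\nu)}$, which contradicts rETH. ∎

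### B.3 Proofs of Technical Lemmas

*Proof of Lemma 4.* For (V1), the variables belong to $V_i$ independently, each with probability at most $2Lp$. Apply a Chernoff bound and a union bound over $i$.

For (V2), fix a formula and $c/2$ views. Given all the values $\theta$, a clause lies in each view independently with probability at least $p^3$. The expected number of uncovered clauses is thus at most $ne^{-p^3c/2}=o(n)$. Changing the random sets of one variable changes this number by at most $B_0$. McDiarmid's inequality gives failure probability $e^{-\Omega(n)}$, and there are at most $K2^s=2^{o(n)}$ choices.

For (V3), fix a pattern and a linked pair. Each variable is exceptional independently with probability at most $2^{-L}\le n^{-2}$. So at least $w$ variables are exceptional with probability at most $\binom nwn^{-2w}\le n^{-w}$.

A pattern on $[k]$ is determined by the map $i$ and, for each element, the least member of each of its $s-1$ classes. There are at most $s^kk^{k(s-1)}$ such patterns. For $k\le2M$, the total number of choices of a pattern and a pair is at most $(2M)^{2Ms+3}\le n^{2Ms+3}$. Since $w=4Ms$, the union bound is $o(1)$. ∎

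*Proof of Lemma 5.* The chosen columns define a pattern. Here $i(a)$ is the view of column $a$, and two columns share a class for $P$ when they have a nonzero entry in the same row of the form $(g,P,y)$. Write $z_a$ for the assignment of column $a$.

*Step 1: linked columns nearly agree.* Let $x\in V_{i(a)}$ and $J=J_{x,l}$. Then $x$ belongs to every view indexed by $J\cup\{i(a)\}$. Adjacent columns in $\Gamma_{J\cup\{i(a)\}}$ therefore give $x$ the same value, so this value is constant on $R_J(a)$. By (V3), if $a$ and $a'$ are linked, then $z_a$ and $z_{a'}$ disagree on fewer than $w$ of their common variables.

*Step 2: few directions enlarge a component.* Call the entry of $a$ in direction $j$ *unstable* if
$$q_j:=\mathbb P_J\big(|R_{J\cup\{j\}}(a)|\ge\tfrac32|R_J(a)|\big)>\tfrac18,$$
and *stable* otherwise. The function $F(J)=\log|R_J(a)|$ is increasing, with values in $[0,\log(2M)]$. Differentiating the product measure gives the Margulis–Russo formula
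$$\frac{d}{d\theta}\mathbb E_\theta F=\sum_j\mathbb E_\theta\big[F(J\cup\{j\})-F(J\setminus\{j\})\big]\ge\sum_j\mathbb E_\theta\big[F(J\cup\{j\})-F(J)\big].$$
Averaging over $\theta\in[p,2p]$ yields $\log(3/2)\sum_jq_j\le\log(2M)/p$. Each column therefore has at most $20\log(2M)/p\le c/2$ unstable entries.

*Step 3: stable collisions create links.* Call two distinct columns *partners* if they have stable entries in a common row. Let $a'$ be a partner of $a$ through a row $(g,\{i,j\},y)$, and let $U$ be their common component in $\Gamma_{J\cup\{i,j\}}$.

Both $R_J(a)$ and $R_J(a')$ are subsets of $U$. By stability, with probability at least $3/4$, each contains more than two thirds of $U$. In that case
$$|R_J(a)\setminus R_J(a')|<|U|/3<|R_J(a)|/2.$$
Thus $a$ and $a'$ are linked. If $a''$ is another partner of $a$, then with probability at least $1/2$ both $R_J(a')$ and $R_J(a'')$ contain more than half of $R_J(a)$. So $a'$ and $a''$ are linked as well.

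*Step 4: there are few stable collisions.* Partners have the same $g$. If they also had the same view, their assignments would have the same color and, by Step 1, Hamming distance less than $w$. They would then be the same column. So a partner of $a$ in direction $j$ has view $j$.

Suppose that $a$ has partners in $c/2$ directions, and choose one in each. These partners have distinct views and are pairwise linked. By Step 1, they disagree on at most $c^2w$ variables in total.

Give each variable its value in some chosen partner whose view contains it, and an arbitrary value if there is none. A clause is satisfied if it lies in one of these views and contains no variable of disagreement. By (V2), at most $\varepsilon n/2+B_0c^2w<\varepsilon n$ clauses are violated. This is a contradiction.

Finally, mark every unstable entry, and every stable entry that shares its row with another stable entry. Each column receives at most $c$ marks, and no row contains two unmarked nonzero entries. ∎

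*Proof of Lemma 6.* Let $v$ be $m$-sparse, and mark the columns in its support as in Lemma 5. Delete the rows with more than $D/(16c)$ marked entries. At most $16c^2m/D\le D/4$ rows are deleted.

Write the remaining submatrix as $B'+B''$, where $B'$ holds the unmarked entries and $B''$ the marked ones. The columns of $B'$ have disjoint supports, each of size at least $3D/4-c\ge9D/16$. The matrix $B''$ has at most $c$ nonzero entries per column and $D/(16c)$ per row. By the Schur test, its operator norm is at most $\sqrt D/4$. Hence
$$\|Bv\|_2\ge\left(\tfrac34-\tfrac14\right)\sqrt D\,\|v\|_2,$$
which proves $\mathrm{SE}(m,1/4)$.

For the second claim we follow Berinde et al. (2008). Let $v$ be arbitrary and $k=|S|\ge1$. Sort the coordinates by decreasing $|v_j|$, and cut them into consecutive sets $P_0,P_1,\dots$ of size $k$, the last possibly smaller. It suffices to bound $\|v_{P_0}\|_1$. Let $Z$ be the set of rows met by the columns in $P_0$, so that $|Z|\le Dk$. Lemma 5 applied to $P_0$ gives
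$$\|Bv_{P_0}\|_1\ge(D-2c)\|v_{P_0}\|_1.$$

For $l\ge1$, let $e_l$ be the number of nonzero entries with column in $P_l$ and row in $Z$. The columns in $P_0\cup P_l$ meet at most $D(k+|P_l|)-e_l$ rows. By Lemma 5, they meet at least $(D-c)(k+|P_l|)$ rows. So $e_l\le2ck$.

Every coordinate of $v_{P_l}$ has magnitude at most $\|v_{P_{l-1}}\|_1/k$. Summing over $l$ and applying Cauchy–Schwarz,
$$(D-2c)\|v_{P_0}\|_1-2c\|v\|_1\le\|(Bv)_Z\|_1\le\sqrt{Dk}\,\|Bv\|_2=D\sqrt{k\,v^\top Gv}.$$
Since $c\le D/64$, dividing by $D-2c$ proves the claim. ∎
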